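\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\bP}}
\newcommand{\oP}{o_{\bP}}
\newcommand{\tv}{d_{TV}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}

\begin{center}
{\Large How many weighted moments are needed to estimate a negative\\[1mm]
extreme value index from randomly censored data?}
\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\vspace{0.6cm}

{\it Abstract}
\vspace{0.2cm}

\parbox{13.5cm}{For censored data in the Weibull domain of attraction, Worms and Worms defined two weighted versions of the moments of the $k$ largest log-excesses, with an arbitrary exponent. We determine how accurately the extreme value index can be estimated by any measurable function of $m$ such moments. Let $p$ be the proportion of uncensored data in the tail and $\gamma<0$ the index of the observations. With Leurgans weights, the optimal error has order $k^{-\min(1/2,\,p+(m-1)|\gamma|)}$ whatever the exponents, with an extra factor $\sqrt{\log k}$ at the transition. With Kaplan--Meier weights, $m-1$ becomes $m-2$, outside a discrete set of indices. We construct estimators which attain these rates, so that finitely many moments give $\sqrt k$-normality at every censoring level. For Leurgans weights we also find the optimal asymptotic variance, in closed form for the exponents $1,\dots,m$, and its infimum over all finite sets of exponents. The infimum is attained exactly when the censoring index is one of $-1/2,-1/3,\dots$}
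\end{center}

\section{Introduction}

There are two main ways of estimating an extreme value index under random censoring. The first one divides an estimator computed from the observed sample by the proportion of uncensored extremes \cite{EFG}. The second one gives Kaplan--Meier-type weights to the extremes. For distributions with a finite endpoint, Worms and Worms \cite{WW} followed the second way: they defined weighted moments with an arbitrary exponent, and proved the consistency of several combinations of two or three of them. Their simulations did not single out a best exponent, combination or type of weight. Bladt and Rodionov \cite{BR} then proved the asymptotic normality of a Kaplan--Meier moment estimator, under a second moment condition which, in our setting, requires a majority of uncensored extremes.

For heavy tails this restriction can be relaxed by damping the contribution of the largest observations, see \cite{BWW} and \cite{NGM}. In particular, the Box--Cox statistics of \cite{BWW}, with parameter $\beta$, are asymptotically normal when $p+\beta\gamma>1/2$ (the notation is recalled below), a condition which is the closest precedent of ours. The exponent of \cite{WW} does not have this effect, since raising it gives more weight to the largest observations.

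We ask here what can be achieved with $m$ weighted moments, when they may be combined in any way at all. Let us first fix the framework.

Let $(X_i)_{i\le n}$ and $(C_i)_{i\le n}$ be independent samples of positive variables, with continuous distribution functions $F$ and $G$. We observe $Z_i=X_i\wedge C_i$ and $\delta_i=\mathbb I_{X_i\le C_i}$. The two distributions have the same finite endpoint $x^*$ and negative extreme value indices $\gamma_X$ and $\gamma_C$. The target is $\gamma_X$. We put
\[
\theta=-1/\gamma_X,\qquad \kappa=-1/\gamma_C,\qquad \nu=\theta+\kappa,\qquad \gamma=-1/\nu,\qquad p=\theta/\nu .
\]
Thus $\gamma$ is the index of the $Z$-sample and $p$ is the limiting proportion of uncensored data in its tail. Throughout, $k=k_n\to\infty$ and $k/n\to0$. Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the order statistics, $d_i$ the indicator attached to $Z_{n-i+1,n}$, and $\hat p=k^{-1}\sum_{i\le k}d_i$. The moments of \cite{WW} can be written, for $\alpha\ge1$,
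\begin{equation}\label{mom}
M^{(\alpha)}=\sum_{i=1}^k w_i\log^\alpha\Big(\frac{Z_{n-i+1,n}}{Z_{n-k,n}}\Big),\qquad
w_i=P_i-P_{i-1}=\frac{d_iP_i}{i},\qquad P_i=\prod_{j=i+1}^k\Big(1-\frac{d_j}j\Big).
\end{equation}
As they stand, these are the \emph{KM moments} (Kaplan--Meier weights). Their weights have total mass $1-P_0$. The \emph{L moments} (Leurgans weights) are obtained by replacing $d_1$ by $1$ in (\ref{mom}), so that $P_0=0$; see \cite[Proposition 1]{WW}.

Under strong censoring the errors of all these moments are dominated by the same few terms, which come from the neighbourhood of $x^*$ and have different orders of magnitude. Two moments are needed for the index and the scale. We show that each further moment removes one of these terms, and that no estimator can remove more. The second statement does not follow from limit laws for the moments, because a measurable function may use details which weak convergence does not see. Its proof relies on approximations in total variation.

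Section \ref{res} contains the assumptions, the estimators and the results. Section \ref{num} gives an example and Section \ref{concl} concludes. The theorems are proved in Section \ref{proofs}, and the lemmas in the Appendix.

\section{Results}\label{res}

\subsection{Assumptions}

We fix $m\ge2$ real exponents $1\le\alpha_1<\dots<\alpha_m$. Let $p_r=p+r|\gamma|$, let $\eps_0=k^{-\min(p,1/2)}$, and for $r\ge1$ let
\[
\eps_r=k^{-p_r}\ \text{ if }p_r<\tfrac12,\qquad \eps_r=\sqrt{(\log k)/k}\ \text{ if }p_r=\tfrac12,\qquad \eps_r=k^{-1/2}\ \text{ if }p_r>\tfrac12 .
\]
We always have $\eps_{r+1}=O(\eps_r)$, and $\eps_{r+1}=o(\eps_r)$ unless $\eps_r=k^{-1/2}$. Set
\[
q=m-1\ \text{ for the L moments},\qquad q=m-2\ \text{ for the KM moments}.
\]
For the upper bounds we assume Hall-type tails and a negligible bias.
\begin{itemize}
\item[(A)] For some $c_F,c_G>0$ and $\beta\in(0,1]$, as $t\downarrow0$,
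\[
1-F(x^*-t)=c_Ft^\theta(1+O(t^\beta)),\qquad 1-G(x^*-t)=c_Gt^\kappa(1+O(t^\beta)).
\]
\item[(B)] $(k/n)^{\beta|\gamma|}=o(\eps_q)$.
\end{itemize}
The reverse Burr, Beta and generalized Pareto families used in \cite{WW} satisfy (A).

The lower bounds already hold in a two-parameter submodel in which $p$ is known. For small $h=(h_1,h_2)$, put $\theta_h=\theta+h_1$, $\nu_h=\theta_h/p$ and $\sigma_h=(1+h_2)(k/n)^{1/\nu-1/\nu_h}$. Let $\bP_{n,h}$ be the law of the data when
\[
1-F(x)=\Big(\frac{\log(x^*/x)}{\sigma_h}\Big)^{\theta_h},\qquad
1-G(x)=\Big(\frac{\log(x^*/x)}{\sigma_h}\Big)^{\nu_h-\theta_h}\qquad(x^*e^{-\sigma_h}\le x\le x^*).
\]
These distributions satisfy (A), and the target is $\gamma_X(h)=-1/\theta_h$. We shall only use $h=O(\eps_q)$, for which $\sigma_h\to1$ as soon as $k$ grows like a power of $n$.

\subsection{The estimators}

For $1\le r\le m$, define
\[
\psi_r(x)=1-\sum_{j=1}^r c_{rj}x^{\alpha_j},\qquad c_{rj}=\prod_{l\le r,\ l\ne j}\frac{\alpha_l}{\alpha_l-\alpha_j},\qquad \phi_r(y)=\psi_r(1-y).
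\]
The function $\psi_r$ has a zero of order $r$ at $1$ (Lemma \ref{alg}). If $\alpha_j=j$ then $\psi_r(x)=(1-x)^r$; powers of this kind are used for complete samples in \cite{Zhang}. With $\mu_\alpha(t)=t\,Beta(t,\alpha+1)$, put
\[
\hat B_r(s)=1-\sum_{j\le r}c_{rj}\,\frac{M^{(\alpha_j)}}{s^{\alpha_j}},\qquad
b_r(t)=1-\sum_{j\le r}c_{rj}\,\mu_{\alpha_j}(t)=\int_0^1\phi_r(y)\,d(y^t).
\]
Let the pilot estimator $(\bar\theta,\bar s)$ solve $M^{(\alpha_j)}=\bar s^{\alpha_j}\mu_{\alpha_j}(\bar\theta)$ for $j=1,2$. All minimizations below are over the box $|\log(t/\bar\theta)|\le1/\log k$, $|\log(s/\bar s)|\le1/\log k$. Estimators are given an arbitrary value when they are undefined, an event whose probability tends to $0$.

Our first estimator is $\hat\gamma_n=-1/\hat t$, where $\hat t$ is obtained by minimizing
\begin{equation}\label{crit}
\sum_{r=q}^m\big(\hat B_r(s)-b_r(t)-\pi\big)^2 .
\end{equation}
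Here $\pi=0$ for the L moments, while for the KM moments $\pi\in\bR$ is a third unknown, which stands for $P_0$. If $m=2$ we simply take $\hat t=\bar\theta$.

The second estimator uses optimal weights, as in Hansen's generalized method of moments \cite{Hansen}. Let $J=\{1\le r\le m:\ p_r>1/2\}$ and
\[
f_r(y)=y^{-\nu}\int_0^y\phi_r'(z)z^\theta dz,\qquad (f,g)=\int_0^1f(y)g(y)\,d(y^\nu),\qquad \Sigma=\big(p\,(f_r,f_l)\big)_{r,l\in J}.
\]
The matrix $\Sigma$ is finite and positive definite, since the $f_r$ are linearly independent and $f_r(y)=O(y^{r-\kappa})$. Let $\hat J$ be the set of $r\in\{1,\dots,m\}$ such that
\begin{equation}\label{Jhat}
\hat p\,(1+r/\bar\theta)>1/2+1/\log k ,
\end{equation}
and let $\hat\Sigma$ be $\Sigma$ computed with $(\hat J,\bar\theta,\hat p)$ in place of $(J,\theta,p)$. We define $\hat\gamma^*_n=-1/\hat t$ by minimizing $g^\top\hat\Sigma^{-1}g$, where $g=(\hat B_r(s)-b_r(t))_{r\in\hat J}$.

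\subsection{Asymptotic results}

Let $A$ be the $m\times2$ Jacobian matrix, at $(\theta,1)$, of
\[
(t,\lambda)\mapsto\int_0^1\psi_r(\lambda(1-y))\,d(y^t)=1-\sum_{j\le r}c_{rj}\lambda^{\alpha_j}\mu_{\alpha_j}(t)\qquad(1\le r\le m).
\]
Its entries are
\begin{equation}\label{defA}
A_{r1}=\int_0^1\phi_r'(y)y^\theta|\log y|\,dy,\qquad A_{r2}=-\theta\int_0^1\phi_r'(y)y^{\theta-1}(1-y)\,dy .
\end{equation}
Let $\mathcal E$ be the set of $\theta>0$ for which $A_{m-1,2}=A_{m2}$, or for which $m\ge3$ and the matrix with rows $(A_{r1},A_{r2},1)$, $m-2\le r\le m$, is singular. By Lemma \ref{alg}, $\mathcal E$ has no accumulation point in $(0,\infty)$, and $\mathcal E=\{m\}$ for the exponents $1,\dots,m$.

\begin{theo}[optimal rate]\label{rate}
Consider either the L moments, or the KM moments with $\theta\notin\mathcal E$.
\begin{itemize}
\item[(i)] Under (A) and (B), $\hat\gamma_n-\gamma_X=\OP(\eps_q)$. Moreover $\hat\gamma_n-\gamma_X(h_n)=\OP(\eps_q)$ under $\bP_{n,h_n}$, for every $h_n=O(\eps_q)$.
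\item[(ii)] For any measurable functions $T_n$ of $(M^{(\alpha_1)},\dots,M^{(\alpha_m)})$ and any $a_n=o(\eps_q)$,
\[
\liminf_{n\to\infty}\ \sup_{|h|\le\eps_q}\bP_{n,h}\big(|T_n-\gamma_X(h)|>a_n\big)\ \ge\ \frac{1-p}2 .
\]
\end{itemize}
\end{theo}

In particular, the rate $\sqrt k$ can be reached with $m\ge2$ L moments if and only if
\[
m>1+\frac12\Big(\frac1{|\gamma_C|}-\frac1{|\gamma_X|}\Big),
\]
which is the condition $p_{m-1}>1/2$. In that case let $A_J$ consist of the rows of $A$ indexed by $J$, and put
\[
v=\theta^{-4}\big[(A_J^\top\Sigma^{-1}A_J)^{-1}\big]_{11}.
\]

\begin{theo}[optimal variance]\label{eff}
Consider either the L moments with $p_{m-1}>1/2$, or the KM moments with $p>1/2$.
\begin{itemize}
\item[(i)] Under (A) and (B), $\sqrt k(\hat\gamma_n^*-\gamma_X)$ converges in law to $\mathcal N(0,v)$. So does $\sqrt k(\hat\gamma^*_n-\gamma_X(h_n))$ under $\bP_{n,h_n}$, for every $h_n=O(k^{-1/2})$.
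\item[(ii)] Let $\ell$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For any measurable functions $T_n$ of $(M^{(\alpha_1)},\dots,M^{(\alpha_m)})$,
\[
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|h|\le C/\sqrt k}\bE_{n,h}\,\ell\big(\sqrt k(T_n-\gamma_X(h))\big)\ \ge\ \int\ell\ d\mathcal N(0,v).
\]
\end{itemize}
\end{theo}

The estimator $\hat\gamma_n^*$ uses $\hat p$ only to choose its weights. Part (i) remains true with $p$ in place of $\hat p$, so the bound in (ii) is attained by a function of the moments alone.

\begin{theo}[choice of the exponents]\label{var}
In this statement, only values of $m$ with $p_{m-1}>1/2$ are considered.
\begin{itemize}
\item[(i)] For the exponents $1,\dots,m$,
\begin{equation}\label{closed}
v=\frac{\gamma_X^2}p\left[1-\Pi_0^2-\frac{1+2\gamma}{(1+\gamma)^2}\,\frac{(1-\Pi_0\Pi_1)^2}{1-\Pi_1^2}\right]^{-1},
\end{equation}
where $\Pi_0=\prod_{r\in J}\frac{r-\kappa}{r+\theta}$ and $\Pi_1=\prod_{r\in J}\frac{r+1-\kappa}{r-1+\theta}$. At $\gamma=-1/2$ and $\gamma=-1$ the formula is extended by continuity.
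\item[(ii)] The infimum of $v$ over all finite sets of exponents is
\[
v_\infty=p^{-3}\max(1+\gamma,\,|\gamma|)^2,
\]
and (\ref{closed}) tends to $v_\infty$ as $m\to\infty$.
\item[(iii)] The infimum is attained if and only if $\kappa=1/|\gamma_C|$ is an integer at least equal to $2$. It is then attained by the exponents $1,\dots,\kappa$.
\end{itemize}
\end{theo}

The number of moments can be chosen from the data.

\begin{cor}\label{adapt}
Assume (A) and $\sqrt k(k/n)^{\beta|\gamma|}\to0$, and use the L moments. Fix an integer $N\ge1$, compute $\bar\theta$ from the exponents $1$ and $2$, and let $\hat r$ be the least integer $r\ge1$ satisfying (\ref{Jhat}). For all $\gamma_X,\gamma_C<0$, the estimator $\hat\gamma^*_n$ with exponents $1,\dots,\hat r+N$ is asymptotically normal at the rate $\sqrt k$. Its asymptotic variance tends to $v_\infty$ as $N\to\infty$.
\end{cor}

We can also assess the estimators of \cite{WW}. Their Moment estimator is $M^{(1)}+1-\frac12\{1-(M^{(1)})^2/M^{(2)}\}^{-1}$. Their estimators of types 1 and 2 are the consistent homographic functions of, respectively,
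\begin{equation}\label{types}
\frac{(M^{(\alpha+1)})^2}{M^{(\alpha)}M^{(\alpha+2)}}\qquad\text{and}\qquad\frac{M^{(1)}M^{(\alpha)}}{M^{(\alpha+1)}} .
\end{equation}

\begin{cor}\label{old}
Consider the L moments.
\begin{itemize}
\item[(i)] If $p+|\gamma|>1/2$ then, under (A) and (B), the Moment estimator is asymptotically normal with the variance (\ref{closed}) for $m=2$. If $\gamma_C=-1/2$, this variance equals $v_\infty$ for every $\gamma_X<0$.
\item[(ii)] If $p+|\gamma|\le1/2$ then, under $\bP_{n,0}$ and for every $\alpha\ge1$, the estimators of types 1 and 2 have an error of exact order $\eps_1$. Hence those which use three moments are not rate-optimal functions of these moments.
\end{itemize}
\end{cor}

\begin{rmk}\rm
The lower bounds concern the moments, and not the whole sample: the estimators of \cite{EFG} have the rate $\sqrt k$ for every $p$. Suppose that $\gamma>-1/2$. Then $v_\infty=(1+\gamma)^2/p^3$ is the inverse Fisher information for $\gamma_X$ in the censored generalized Pareto likelihood, studied in \cite{BGT}, which treats $G$ as uninformative (see Section \ref{pvar}). The adapted maximum likelihood estimator of \cite[Corollary 1]{EFG} has asymptotic variance
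\[
p^{-2}\big(1+\gamma(2+\gamma_X)\big)=v_\infty-p^{-3}(1-p)(1+2\gamma)<v_\infty .
\]
In this range, therefore, no function of a fixed number of L moments matches it, in the sense of Theorem \ref{eff}(ii).
\end{rmk}

\section{Numerical illustration}\label{num}

Take $\gamma_X=-1/2$ and $\gamma_C=-1/8$, so that $80\%$ of the extremes are censored, and use the exponents $1,\dots,m$. The table is computed from Theorem \ref{rate} and formula (\ref{closed}); it is not a simulation.
\[
\begin{array}{l|cccccc}
m&3&4&5&6&7&8\\ \hline
\text{optimal error, KM}&k^{-0.3}&k^{-0.4}&\sqrt{(\log k)/k}&k^{-1/2}&k^{-1/2}&k^{-1/2}\\
\text{optimal error, L}&k^{-0.4}&\sqrt{(\log k)/k}&k^{-1/2}&k^{-1/2}&k^{-1/2}&k^{-1/2}\\
v_\infty/v,\ \text{L}&&&0.306&0.848&0.995&1
\end{array}
\]
No choice of four exponents gives the rate $\sqrt k$. Five L moments give it, and no finite set of L moments improves on the first eight.

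\section{Conclusion}\label{concl}

The best rate available from the weighted moments is governed by their number. For the L moments the values of the exponents do not affect it, and under strong censoring the KM weights generically cost one more moment. We have not determined the optimal KM rate for $\theta\in\mathcal E$, nor the sharp KM constant for $p\le1/2$. We have also worked with a fixed $m$ and a negligible bias, so the best choice of $m$ in small samples remains to be studied.

\section{Proofs of the theorems}\label{proofs}

We first state five lemmas, which are proved in the Appendix. The letter $C$ denotes a constant which may change from line to line.

\begin{lem}\label{alg}
(i) $\phi_r(0)=0$ and $\phi_r'(y)=y^{r-1}\omega_r(y)$, where $\omega_r$ is continuous on $[0,1]$ and positive on $[0,1)$.

(ii) $A_{m2}\ne0$, and the last two rows of $A$ are linearly independent.

(iii) $\mathcal E$ has no accumulation point in $(0,\infty)$. If $\alpha_j=j$ for all $j$, then $\mathcal E=\{m\}$.
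\end{lem}

Put $s_n=\log(x^*/Z_{n-k,n})$ and $Y_i=\log(x^*/Z_{n-i+1,n})/s_n$, so that $0<Y_1<\dots<Y_k<1$ and
\begin{equation}\label{Bhat}
\hat B_r(s_n/\lambda)=P_0+\sum_{i\le k}w_i\,\psi_r(\lambda(1-Y_i)).
\end{equation}

\begin{lem}\label{km}
Assume either (A) and (B), or that the law is $\bP_{n,h_n}$ with $h_n=O(\eps_q)$. Let $\theta_n$ be the true value of $\theta$.

(i) $P_0=\OP(k^{-p})$ and $\hat p-p=\OP(\eps_q)$.

(ii) Let $r\ge1$, and let $\varphi=\varphi_n$ be $C^1$ on $[0,1]$, with $\varphi(0)=0$ and $|\varphi'(y)|\le Cy^{r-1}$. Then
\[
\sum_iw_i\varphi(Y_i)-\int_0^1\varphi(y)\,d(y^{\theta_n})=\OP(\eps_r)+\oP(\eps_q),
\]
and the last term is absent under $\bP_{n,h_n}$.

(iii) If $\eps_q=k^{-1/2}$, then $\sqrt k\big(\sum_iw_i\phi_r(Y_i)-b_r(\theta_n)\big)_{r\in J}$ converges in law to $\mathcal N(0,\Sigma)$.
\end{lem}

The remaining lemmas concern the submodel. There, the indicators are Bernoulli$(p)$ and independent of the $Z$-sample. R\'enyi's representation realizes all the laws $\bP_{n,h}$ on one space, with
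\[
Y_i=U_i^{1/\nu_h},\qquad U_i=\exp\Big(-\sum_{j=i}^k\frac{E_j}j\Big),\qquad s_n=\sigma_h(k\zeta/n)^{1/\nu_h}.
\]
Here the $E_j$ are standard exponential, $k\zeta/n$ is the $(k+1)$-th smallest of $n$ uniform variables, and $\zeta$, the $E_j$ and the $d_j$ are all independent. Let $B(h)$ be the vector $\hat B(s)$ at $s=(k\zeta/n)^{1/\nu}$, that is
\[
B_r(h)=P_0+\sum_iw_i\,\psi_r\big(\lambda_h(1-U_i^{1/\nu_h})\big),\qquad\lambda_h=(1+h_2)\zeta^{1/\nu_h-1/\nu}.
\]
The moments are a function of $(\zeta,B(h))$, and this function does not depend on $h$. We may therefore prove the lower bounds for functions of $(\zeta,B(h))$. Since $\zeta\to1$ in probability and its law is free of $h$, we condition on $\zeta$ and treat it as a deterministic sequence tending to $1$.

We write $\tv$ for the total variation distance between the laws of two random elements. A sequence $(V_n)$ of random vectors is called \emph{smooth} if $\tv(V_n,V_n+z_n)\to0$ for every deterministic sequence $z_n\to0$. Smoothness is preserved by deterministic translations, and by changes of law which are small in total variation. By Proposition \ref{tvprop} in the Appendix, it turns closeness in probability into closeness in total variation.

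\begin{lem}\label{smooth}
The following holds whether $d_1$ is random or fixed at $0$ or $1$.

(i) For every $\rho_n\to0$, $\ \sup_{|h|\le\rho_n}\|\partial_hB(h)-A\|=\oP(1)$.

(ii) Let $a\in\{m-2,m-1,m\}$. If $a=m$, let $\Delta=k^{-1/2}$. Otherwise, let $\Delta=\Delta_n$ satisfy $\eps_{a+1}=o(\Delta)$ and $\Delta=o(\eps_a)$. Let $\eta\in\bR^2$ be independent of the data, with its last $m-a$ coordinates independent and uniform on $[-1,1]$, and the others equal to $0$. Let $D$ be the $m\times m$ matrix ${\rm diag}(\eps_1,\dots,\eps_a,\Delta,\dots,\Delta)$. Then $D^{-1}B(\Delta(z_n+\eta))$ is smooth, for every bounded sequence $(z_n)$ in $\bR^2$.
\end{lem}

\begin{lem}\label{flip}
Let $p<1/2$, $d_1=0$ and $\pi>0$, and suppose that $k^{-1/2}=o(\Delta)$ and $\Delta=o(k^{-p})$. From $d=(d_j)$ and an independent randomization, one can construct $d'$ such that $\tv(d,d')\to0$ and, if $B^\circ$ denotes $B$ computed with $d'$,
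\[
B^\circ_r(0)=B_r(0)+\pi\Delta+\oP(\Delta+\eps_r)\qquad(1\le r\le m).
\]
\end{lem}

\begin{lem}\label{indep}
In the setting of Theorem \ref{eff}, let $V_r=(B_r(0)-b_r(\theta))/\eps_r$. The vector $(V_r)_{r\le m}$ is tight. Under each of its subsequential limit laws, $(V_r)_{r\in J}$ is $\mathcal N(0,\Sigma)$ and independent of $(V_r)_{r\notin J}$.
\end{lem}

\subsection{Proof of Theorems \ref{rate}(i) and \ref{eff}(i)}

Lemma \ref{km}, applied to $\varphi(y)=1-(1-y)^\alpha$, gives $M^{(\alpha)}/s_n^\alpha=\mu_\alpha(\theta_n)+\OP(\eps_0)$. If $\Psi$ is the digamma function,
\begin{equation}\label{digamma}
\mu_\alpha'(t)/\mu_\alpha(t)=\Psi(t+1)-\Psi(t+1+\alpha).
\end{equation}
As $\Psi$ is strictly concave, $\alpha_1^{-1}\log\mu_{\alpha_1}-\alpha_2^{-1}\log\mu_{\alpha_2}$ has a negative derivative. Hence, with probability tending to $1$, the pilot estimator exists and is unique, and both $\bar\theta-\theta_n$ and $\bar s/s_n-1$ are $\OP(\eps_0)$. This proves Theorem \ref{rate}(i) for two KM moments. Since $\eps_0\log k\to0$, it also shows that $\bP(\hat J=J)\to1$, that $\hat\Sigma\to\Sigma$ in probability, and that the box contains $(\theta_n,s_n)$ with probability tending to $1$.

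Now let $q\ge1$. (For two L moments the pilot estimator is the minimizer of (\ref{crit}).) Use the parameter $\vartheta=(t,\lambda)$, where $\lambda=s_n/s$, and put $\vartheta_0=(\theta_n,1)$. For the KM moments append $\pi$ to $\vartheta$ and $P_0$ to $\vartheta_0$. Let $g(\vartheta)$ be the vector of residuals in (\ref{crit}). By (\ref{Bhat}) and Lemmas \ref{alg}(i) and \ref{km}(ii), $g(\vartheta_0)=\OP(\eps_q)$.

Uniformly on the box, the Jacobian matrix of $g$ converges in probability to the matrix with rows $(-A_{r1},A_{r2})$, or $(-A_{r1},A_{r2},-1)$ in the KM case. This matrix has full column rank, by Lemma \ref{alg}(ii) or because $\theta\notin\mathcal E$. So, with probability tending to $1$, a minimizer satisfies
\[
|\hat\vartheta-\vartheta_0|\le C|g(\hat\vartheta)-g(\vartheta_0)|\le2C|g(\vartheta_0)| ,
\]
which proves Theorem \ref{rate}(i).

For $\hat\gamma^*_n$ we use the rows in $J$ and no parameter $\pi$. In both cases of Theorem \ref{eff}, $P_0=\oP(k^{-1/2})$, so $\sqrt kg(\vartheta_0)$ tends in law to $\mathcal N(0,\Sigma)$. The same argument gives $\hat\vartheta-\vartheta_0=\OP(k^{-1/2})$. The minimizer is therefore interior, and the first order condition gives
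\[
(\theta_n-\hat t,\ \hat\lambda-1)^\top=-(A_J^\top\Sigma^{-1}A_J)^{-1}A_J^\top\Sigma^{-1}g(\vartheta_0)+\oP(k^{-1/2}).
\]
We conclude by the delta method.\fin

\subsection{Proof of Theorem \ref{rate}(ii)}

With the notation of Lemma \ref{smooth}(ii), we compare the two priors $h=\Delta\eta$ and $h=\Delta(z+\eta)$. We shall choose them so that they are supported in $\{|h|\le\eps_q\}$, so that their values of $\gamma_X(h)$ are more than $2a_n$ apart, and so that
\begin{equation}\label{goal}
\tv\big(B(\Delta\eta),\,B(\Delta(z+\eta))\big)\to0 .
\end{equation}
The two averaged probabilities of the event $|T_n-\gamma_X(h)|>a_n$ then have a sum at least $1-o(1)$. In the third case below this is done conditionally on $d_1=0$, which accounts for the factor $1-p$.

\medskip\noindent\emph{Case $\eps_q=k^{-1/2}$.} Take $a=m$, so that $\eta=0$, and $z=(z_{1,n},0)$ with $z_{1,n}\to0$ and $a_n=o(\Delta z_{1,n})$. By Lemma \ref{smooth}, the sequences $D^{-1}B(0)$ and $D^{-1}B(\Delta z)$ are smooth and differ by $\oP(1)$. Proposition \ref{tvprop}(a) gives (\ref{goal}).

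\medskip
In the two other cases $\sqrt k\eps_q\to\infty$. We take $a=q$, and $\Delta$ such that $a_n+\eps_{q+1}=o(\Delta)$ and $\Delta=o(\eps_q)$. Any fixed $z$ with $|z_1|=3$ then meets the requirements of support and separation.

\medskip\noindent\emph{Case of the L moments.} Since $A_{m2}\neq0$, we can choose $z$ with $z_1=3$ and $(Az)_m=0$. By Lemma \ref{smooth}(i),
\[
B(\Delta(z+\eta))-B(\Delta\eta)=\Delta Az+\oP(\Delta).
\]
After multiplication by $D^{-1}$ this is $\oP(1)$, because $\Delta=o(\eps_r)$ for $r\le m-1$. Lemma \ref{smooth}(ii) and Proposition \ref{tvprop}(a) give (\ref{goal}).

\medskip\noindent\emph{Case of the KM moments.} Here $p<1/2$, and $\Delta$ satisfies the assumptions of Lemma \ref{flip}. Condition on $d_1=0$. For $\pi>0$, solve $(Az)_{m-1}=(Az)_m=-\pi$. Since $A_{m-1,2}\ne A_{m2}$, Cramer's rule gives $z_1\neq0$, and we choose $\pi$ so that $|z_1|=3$. Lemma \ref{smooth} also holds for $B^\circ$, because $\tv(d,d')\to0$. Together with Lemma \ref{flip} it gives
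\[
B^\circ_r(\Delta(z+\eta))-B_r(\Delta\eta)=\Delta\big((Az)_r+\pi\big)+\oP(\Delta+\eps_r).
\]
This is $\oP(\eps_r)$ for $r\le m-2$, and $\oP(\Delta)$ for $r\ge m-1$. By Proposition \ref{tvprop}(a), (\ref{goal}) holds with $B^\circ$ in its second argument. Replacing $B^\circ$ by $B$ costs at most $\tv(d,d')$.\fin

\subsection{Proof of Theorem \ref{eff}(ii)}

Apply Lemma \ref{smooth} with $a=m$, and put $V(z)=D^{-1}(B(z/\sqrt k)-b(\theta))$. List first the coordinates outside $J$, for which $k^{-1/2}=o(\eps_r)$. For each $z\in\bR^2$ the sequence $V(z)$ is smooth, and
\[
V(z)=V(0)+(0,A_Jz)+\oP(1).
\]
By Lemma \ref{indep} and Proposition \ref{tvprop}(b), every subsequence has a further subsequence along which, for every $z$, the law of $V(z)$ converges in total variation to $Q\otimes\mathcal N(A_Jz,\Sigma)$. The law $Q$ does not depend on $z$. Furthermore $\sqrt k(\gamma_X(z/\sqrt k)-\gamma_X)\to z_1/\theta^2$.

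Give $z$ the prior $\mathcal N(0,cI)$. In the limit model the posterior law of $z_1/\theta^2$ is normal, with variance $v_c=\theta^{-4}[(A_J^\top\Sigma^{-1}A_J+c^{-1}I)^{-1}]_{11}$. By Anderson's inequality the Bayes risk is $\int\ell\,d\mathcal N(0,v_c)$. As $\ell$ is bounded and uniformly continuous, dominated convergence on $\{|z|\le C\}$ shows that the lower limit in the statement is at least
\[
\int\ell\,d\mathcal N(0,v_c)-2\|\ell\|_\infty\,\mathcal N(0,cI)\{|z|>C\}.
\]
Let $C\to\infty$, and then $c\to\infty$.\fin

\subsection{Proof of Theorem \ref{var}}\label{pvar}

By Fubini's theorem, $A_{r1}=p(f_r,1)/\theta$ and $A_{r2}=-p(f_r,1/y)$. If $\mathcal F$ is the span of $(f_r)_{r\in J}$, the Gauss--Markov theorem therefore gives
\begin{equation}\label{varia}
v=\frac{\gamma_X^2}p\,\min\big\{(f,f):\ f\in\mathcal F,\ (f,1)=1,\ (f,1/y)=0\big\}.
\end{equation}

(i) Here $\phi_r(y)=y^r$, so $\mathcal F$ is spanned by the $y^{r-\kappa}$, $r\in J$. We use a classical computation for M\"untz systems (compare \cite{BEZ}). Let $\mathcal G$ be their Gram matrix, and put
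\[
g_r(a)=(y^{r-\kappa},y^a)=\frac{\nu}{r+\theta+a},\qquad\mathcal K(a,b)=g(a)^\top\mathcal G^{-1}g(b),\qquad\Pi(a)=\prod_{r\in J}\frac{r-\kappa-a}{r+\theta+a}.
\]
We claim that
\[
\mathcal K(a,b)=\nu\,\frac{1-\Pi(a)\Pi(b)}{a+b+\nu}.
\]
Fix a generic $b$. Since $\Pi(-b-\nu)=1/\Pi(b)$, the right-hand side is a rational function of $a$ which vanishes at infinity and has only simple poles, located at the points $-r-\theta$. It is thus a linear combination of the $g_r(a)$, as is the left-hand side. Both sides equal $g_r(b)$ at $a=r-\kappa$ for each $r\in J$. As $\mathcal G$ is invertible, the claim follows.

The minimum in (\ref{varia}) is the inverse of $\mathcal K(0,0)-\mathcal K(0,-1)^2/\mathcal K(-1,-1)$. Since $\nu(\nu-2)/(\nu-1)^2=(1+2\gamma)/(1+\gamma)^2$, this is (\ref{closed}). Near a parameter with $\nu\in\{1,2\}$ we have $J=\{1,\dots,m\}$, so $v$ is continuous there.

(ii) Let $\mathcal H=L^2(d(y^\nu))$. Suppose first that $\nu>2$. Then $1/y\in\mathcal H$. If $\mathcal F$ is replaced by $\mathcal H$, the minimum in (\ref{varia}) becomes
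\[
\big(1-(1,1/y)^2/(1/y,1/y)\big)^{-1}=(\nu-1)^2,
\]
and it is attained at a unique function $f^*=c+c'/y$, with $c'\ne0$. Hence $v\ge v_\infty$. For the exponents $1,\dots,m$ we have $\Pi_0=O(m^{-\nu})$ and $\Pi_1=O(m^{2-\nu})$, so $v\to v_\infty$. Up to constant factors, $1$ and $1/y$ are the derivatives of the logarithm of the hazard rate $\theta/(s-x)$ with respect to $\theta$ and $s$, at $s=1$ and $x=1-y$. This gives the interpretation of $v_\infty$ as an inverse Fisher information.

Suppose now that $\nu\le2$. Then $(f,f)\ge(f,1)^2$, so $v\ge\gamma_X^2/p=v_\infty$. Let $\mathcal F_\infty$ be the span of the $y^{r-\kappa}$ over all integers $r\ge1$ with $p_r>1/2$. An integrable function on $[0,1]$ whose moments all vanish is zero, and this has two consequences. First, $\mathcal F_\infty$ is dense in $\mathcal H$. Second, the linear form $f\mapsto(f,1/y)$ is unbounded on $\mathcal F_\infty$, since an element of $\mathcal H$ representing it would equal $1/y$, which is not in $\mathcal H$. The kernel of this form is therefore dense in $\mathcal H$. Approximating the function $1$ by elements of the kernel shows that $v\to v_\infty$.

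(iii) If $\nu\le2$, equality would force $f=1$, which violates $(f,1/y)=0$. If $\nu>2$, equality means that $f^*=\sum_{r\in J}a_rf_r$ for some coefficients $a_r$, that is
\[
\sum_{r\in J}a_r\phi_r'(y)=y^{-\theta}(y^\nu f^*)'=c\nu y^{\kappa-1}+c'(\nu-1)y^{\kappa-2}.
\]
The left-hand side is analytic at $0$, so $\kappa-2$ is a nonnegative integer. Conversely, if this holds, take the exponents $1,\dots,\kappa$. Then $p_{\kappa-1}=1-1/\nu>1/2$, so $\Pi_0=\Pi_1=0$ and $v=v_\infty$.\fin

\subsection{Proof of the corollaries}

In Corollary \ref{adapt}, $\hat r=\min\{r\ge1:p_r>1/2\}$ with probability tending to $1$, and Theorems \ref{eff} and \ref{var} apply. They also give Corollary \ref{old}(i): for the exponents $1,2$, the Moment estimator equals $-1/\bar\theta+M^{(1)}=\hat\gamma_n^*+M^{(1)}$, and $M^{(1)}\le s_n=\OP((k/n)^{|\gamma|})=\oP(k^{-1/2})$.

For Corollary \ref{old}(ii), use the distinct exponents which occur in the ratio considered. If $a$ is one of them, $x^a-1+(a/\alpha_1)\psi_1(x)$ has a double zero at $1$ or vanishes identically. By Lemma \ref{km}(ii), with $V_1=(B_1(0)-b_1(\theta))/\eps_1$ and $g(a)=a/\mu_a(\theta)$,
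\[
\log\big(M^{(a)}/s_n^a\big)=\log\mu_a(\theta)-\alpha_1^{-1}g(a)\,\eps_1V_1+\oP(\eps_1).
\]
We have $g(0)=0$, and $g(a+1)-g(a)=(\theta+1)/\mu_a(\theta)$ is strictly increasing in $a\ge0$. So the coefficient of $\eps_1V_1$ is nonzero in the logarithm of each ratio in (\ref{types}). Finally $V_1$ is tight, and it is smooth by Lemma \ref{smooth}(ii). By Proposition \ref{tvprop}(b), none of its limit laws has an atom at $0$.\fin

\section{Appendix}

\subsection{Standard tools and smooth sequences}

We use Descartes' rule in the following form: a nonzero linear combination of $N$ real powers of $x$ has at most $N-1$ zeros in $(0,\infty)$, counted with multiplicity.

The variables $\log U_i$, and in the submodel $\log P_i$ for $i\ge1$, are sums of independent terms with variances $O(j^{-2})$, $j\ge i$. Their means are $\log(i/k)+O(1/i)$ and $p\log(i/k)+O(1/i)$. By Kolmogorov's inequality,
\begin{equation}\label{kolm}
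\max_{i_n\le i\le k}\Big(\big|\log(kU_i/i)\big|+\big|\log((k/i)^pP_i)\big|\Big)=\OP(i_n^{-1/2})\qquad(1\le i_n\le k).
\end{equation}
For $r\ge1$ we put $e_r(j)=\eps_r^{-1}j^{-1}(j/k)^{p_r}$. Then
\begin{equation}\label{prof}
\sum_{j\le k}e_r(j)^2\asymp1,\qquad\text{and}\qquad\max_{j\le k}e_r(j)\to0\ \text{ if }p_r\ge1/2 .
\end{equation}

Part (c) of the next proposition is a finite-dimensional form of Davydov's superstructure method \cite{DLS}.

\begin{prop}\label{tvprop}
(a) If $(V_n)$ and $(W_n)$ are smooth and $V_n-W_n=\oP(1)$, then $\tv(V_n,W_n)\to0$.

(b) If $(V_n)$ is smooth and converges in law, then it converges in total variation, and the limit has no atom.

(c) Let $t\mapsto V_n(t)\in\bR^m$ be random $C^1$ maps on a fixed neighbourhood of $0$ in $\bR^m$, and let $\mathbf J_n$ be random matrices with $\mathbf J_n^{-1}=\OP(1)$. Suppose that, for every $\rho_n\to0$,
\[
\sup_{|t|\le\rho_n}\tv(V_n(t),V_n(0))\to0\qquad\text{and}\qquad\sup_{|t|\le\rho_n}\|\partial_tV_n(t)-\mathbf J_n\|=\oP(1).
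\]
Then $(V_n(0))$ is smooth.
\end{prop}

\noindent\emph{Proof.} (a) Smoothness is equivalent to $\lim_{\rho\to0}\limsup_n\sup_{|z|\le\rho}\tv(V_n,V_n+z)=0$. So, if $\xi$ is an independent standard Gaussian vector, $\limsup_n\tv(V_n,V_n+\rho\xi)\to0$ as $\rho\to0$, and likewise for $W_n$. For fixed $\rho$,
\[
\tv(V_n+\rho\xi,W_n+\rho\xi)\le\bE\min(1,|V_n-W_n|/\rho)\to0 .
\]

(b) If $V$ is the limit, $\tv(V,V+z)\le\liminf_n\tv(V_n,V_n+z)$. Hence the constant sequence $V$ is smooth, which excludes atoms. Apply (a) to a Skorokhod coupling.

(c) Let $z_n\to0$. Choose $\rho_n\to0$ with $z_n=o(\rho_n)$, and let $\tau$ be independent and uniform on the ball of radius $\rho_n$. Then $\tv(V_n(0),V_n(\tau))\to0$. Condition on the map $V_n$ and on $\mathbf J_n$, and put $f(t)=\mathbf J_n^{-1}(V_n(t)-V_n(0))$. On the ball, $\|\partial_tf-I\|\le\chi$ with $\chi=\oP(1)$. When $\chi$ is small, $f$ is injective, has Jacobian determinant $1+O(\chi)$, and takes its values in the ball of radius $(1+\chi)\rho_n$. Hence the conditional distance between $f(\tau)$ and $\tau$ is $O(\chi)$, and
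\[
\tv\big(V_n(0),\,V_n(0)+\mathbf J_n\tau\big)\to0 .
\]
Translating the second vector by $z_n$ amounts to translating $\tau$ by $\mathbf J_n^{-1}z_n=\oP(\rho_n)$. This changes the conditional law of $\tau$ by $\oP(1)$ in total variation.\fin

\subsection{Proof of Lemma \ref{alg}}

(i) By partial fractions, $\psi_r(e^{-t})=\bP(\sum_{j\le r}E_j/\alpha_j\le t)$. The density of this sum is positive on $(0,\infty)$, and equivalent to $\alpha_1\cdots\alpha_rt^{r-1}/(r-1)!$ at $0$. Continuity of $\omega_r$ at $1$ follows from $\alpha_1\ge1$.

(ii) By (i) and (\ref{defA}), $A_{m2}<0$. For each real $c$, the function $\psi_m'-c\psi_{m-1}'$ is a nonzero combination of $m$ powers, with a zero of order at least $m-2$ at $1$. It thus has at most one zero in $(0,1)$, so $\phi_m'/\phi_{m-1}'$ is strictly monotone there. The function $y|\log y|/(1-y)$ is strictly increasing. These two functions therefore have a nonzero covariance under the probability proportional to $\phi'_{m-1}(y)y^{\theta-1}(1-y)dy$. By (\ref{defA}), this covariance is a multiple of the determinant of the last two rows of $A$.

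(iii) The two functions of $\theta$ which define $\mathcal E$ are analytic, so it suffices to show that they do not vanish for large $\theta$. Put $c_{rj}=0$ for $j>r$. We have
\[
A_{r1}=-\sum_jc_{rj}\mu'_{\alpha_j}(\theta),\qquad A_{r2}=-\sum_jc_{rj}\alpha_j\mu_{\alpha_j}(\theta),\qquad\mu_\alpha(\theta)\sim\Gamma(\alpha+1)\theta^{-\alpha}.
\]
Since $c_{m1}\ne c_{m-1,1}$, we get $A_{m2}\ne A_{m-1,2}$ for large $\theta$. For $m\ge3$, the determinant equals
\[
\sum_{i<j}\big(\alpha_j\mu_{\alpha_i}'\mu_{\alpha_j}-\alpha_i\mu_{\alpha_j}'\mu_{\alpha_i}\big)\,\det(c_{ri},c_{rj},1)_{m-2\le r\le m}.
\]
By (\ref{digamma}), $\mu_\alpha'/\mu_\alpha=-\alpha/\theta+\alpha(\alpha+1)/(2\theta^2)+O(\theta^{-3})$. The first factor therefore has exact order $\theta^{-\alpha_i-\alpha_j-2}$, and it remains to check that $\det(c_{r1},c_{r2},1)\neq0$. Otherwise a nonzero combination of $\psi_{m-2},\psi_{m-1},\psi_m$ would involve only the $m-2$ powers $x^{\alpha_3},\dots,x^{\alpha_m}$. It has a zero of order at least $m-2$ at $1$, which contradicts Descartes' rule.

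If $\alpha_j=j$, then $A_{r1}=r/(\theta+r)^2$ and $A_{r2}=-\theta r/((\theta+r-1)(\theta+r))$. So $A_{m-1,2}=A_{m2}$ if and only if $\theta=m$. Let $m\ge3$, and suppose that the $3\times3$ matrix is singular. By (ii) there is a relation $1+cA_{r1}+c'A_{r2}=0$ for $r=m-2,m-1,m$. Multiplying by $(\theta+r)^2(\theta+r-1)$ gives a monic cubic in $r$ with these three roots, whose value at $0$ is $\theta^2(\theta-1)$. Hence $\theta^2(1-\theta)=m(m-1)(m-2)\ge6$, which is impossible.\fin

\subsection{Proof of Lemma \ref{km}}

Given $Z_{n-k,n}$, the pairs $(1-Y_i,d_i)$ are the ordered values of an i.i.d.\ censored sample of size $k$ on $[0,1)$. Let $S$ and $S^c$ be its lifetime and censoring survival functions, and put $\nu_n=\theta_n/p$. Under (A), $s_n=\OP((k/n)^{|\gamma|})$. By (B), outside a set of thresholds whose probability tends to $0$, we have uniformly in $x$
\begin{equation}\label{cond}
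S(x)=(1-x)^{\theta_n}(1+o(\eps_q)),\qquad S^c(x)=(1-x)^{\nu_n-\theta_n}(1+o(\eps_q)).
\end{equation}
In the submodel there is no error term. We argue conditionally on such a threshold. The probability of being uncensored is $-\int S^cdS=p+o(\eps_q)$, which gives the claim on $\hat p$.

We use Gill's martingale representation \cite{Gill}. Let $T=1-Y_1$, let $R(x)$ be the number at risk, $\hat S$ the Kaplan--Meier estimator of $S$, and $\Lambda=-\log S$. The process $N(x)=\hat S(x\wedge T)/S(x\wedge T)$ is a nonnegative, locally square integrable martingale. On $[0,T]$,
\[
dN=-\frac{\hat S_-}{SR}\,d\mathsf M,\qquad d\langle N\rangle=\Big(\frac{\hat S_-}S\Big)^2\frac{d\Lambda}R,
\]
where $\mathsf M$ is the compensated counting process of the uncensored data. By Doob's inequality, $\sup N=\OP(1)$. The values of $SS^c$ at the observations are uniform order statistics. So the bound on $U_i$ in (\ref{kolm}) shows that $\sup_{[0,T]}kSS^c/R=\OP(1)$ and that $\log(kSS^c(T))=\OP(1)$. As $\eps_q\log k\to0$, it follows that $Y_1=\OP(k^{-1/\nu})$, and that $\hat S(T)=N(T)S(T)=\OP(k^{-p})$. This proves (i).

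The sums $\sum_iw_i\varphi(Y_i)$ for the two types of weights differ by $\hat S(T)\varphi(Y_1)=\OP(k^{-p_r})$. This is $\OP(\eps_r)$, and it is $\oP(k^{-1/2})$ if $p_r>1/2$. We may thus consider the L weights only. For them,
\[
\sum_iw_i\varphi(Y_i)=\varphi(1)-\int_0^T\varphi'(1-x)\hat S(x)\,dx .
\]
Put $\Phi(x)=\int_x^1\varphi'(1-z)S(z)dz$. An integration by parts gives
\begin{equation}\label{ibp}
\sum_iw_i\varphi(Y_i)-\big(\varphi(1)-\Phi(0)\big)=\Phi(T)N(T)-\int_0^T\Phi\,dN .
\end{equation}
By (\ref{cond}), $\varphi(1)-\Phi(0)=\int\varphi\,d(y^{\theta_n})+o(\eps_q)$. Moreover $|\Phi(x)|\le C(1-x)^{\theta_n+r}$, so $\Phi(T)N(T)=\OP(k^{-p_r})$.

Put $u=S^{1/p}$. Then $SS^c\asymp u$, $d\Lambda=-p\,du/u$ and $|\Phi|\le Cu^{p+r/\nu_n}$. On $[0,T]$, replacing $\nu_n$ by $\nu$ in this bound costs a factor $1+\oP(1)$. Hence, uniformly in $0\le x_1\le x_2\le T$,
\begin{equation}\label{bracket}
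\int_{x_1}^{x_2}\Phi^2d\langle N\rangle\le\frac{\OP(1)}k\int_{u(x_2)}^{u(x_1)}u^{2p_r-2}du .
\end{equation}
Over $[0,T]$ this is $\OP(\eps_r^2)$. Lenglart's inequality, $\bP(\sup|W|>c)\le c'/c^2+\bP(\langle W\rangle>c')$, applied to $W=\int\Phi\,dN$, proves (ii).

For (iii), let $\Phi_r$ correspond to $\varphi=\phi_r$, and fix $x_0<1$. Uniformly on $[0,x_0]$ we have $R/k\to(1-x)^\nu$ and $N\to1$ in probability, and $\Phi_r(1-y)\to y^\nu f_r(y)$. The martingales $\sqrt k\int_0^{x_0}\Phi_rdN$ thus have integrands, with respect to $\mathsf M$, which are uniformly $\OP(k^{-1/2})$, and their brackets converge to $\theta\int_{1-x_0}^1f_rf_l\,y^{\nu-1}dy$. By Rebolledo's theorem \cite[Theorem II.5.1]{ABGK} they are asymptotically Gaussian with this covariance. For $r\in J$, (\ref{bracket}) shows that the part over $[x_0,T]$ is negligible as $x_0\uparrow1$. The limiting covariance is $\Sigma$.\fin

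\subsection{Proof of Lemma \ref{smooth}}

Since $\sum_{i\le j}w_i=P_j-P_0$, relation (\ref{kolm}) implies the following. If $j_n\to\infty$ then, uniformly in $j_n\le j\le k$ and in probability,
\begin{equation}\label{weak}
(k/j)^p\sum_{i\le j}w_i\,{\rm Dirac}(U_i/U_j)\ \longrightarrow\ d(u^p)\quad\text{weakly on }[0,1].
\end{equation}

(i) The gradient in $h$ of $\psi_r(\lambda_h(1-u^{1/\nu_h}))$ is jointly continuous in $u\in[0,1]$ and $(h,\zeta)$ near $(0,1)$. At $(h,\zeta)=(0,1)$ its integral against $d(u^p)$ is the $r$-th row of $A$. Apply (\ref{weak}) with $j=k$, noting that $U_k\to1$ in probability.

(ii) We apply Proposition \ref{tvprop}(c), perturbing the $E_j$ in $a$ directions and $\eta$ in $m-a$ directions. In this proof $Y_i=U_i^{1/\nu}$.

\medskip\noindent\emph{Step 1: the directions.} Put $\chi_r(y)=y\phi_r'(y)=y^r\omega_r(y)$ and
\[
K_r(j)=\frac1{j\eps_r}\sum_{i\le j}w_i\chi_r(Y_i),\qquad\bar K_r(j)=\frac1{j\eps_r}\int_0^{j/k}\chi_r(u^{1/\nu})\,d(u^p).
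\]
Then $\bar K_r(j)\asymp e_r(j)$, and by (\ref{kolm})
\begin{equation}\label{Kbound}
\frac1{j\eps_r}\sum_{i\le j}w_iY_i^r\le\frac{P_jY_j^r}{j\eps_r}=\OP(1)\,e_r(j)\qquad\text{uniformly in }j .
\end{equation}
By (\ref{weak}) and the uniform continuity of $\omega_r$, we have $K_r(j)-\bar K_r(j)=\oP(1)e_r(j)$ uniformly in $j\ge j_n$. Letting $j_n\to\infty$ slowly and using (\ref{prof}), we obtain
\begin{equation}\label{l2}
\sum_j\big(K_r(j)-\bar K_r(j)\big)^2=\oP(1)\qquad\text{if }p_r\ge1/2 .
\end{equation}
Let $i_1<i_2<\cdots$ be the indices with $w_i>0$; each $i_l$ is $\OP(1)$. For $1\le l\le a$, let $g_l=\bar K_l$ if $p_l\ge1/2$, and let $g_l$ be the indicator of $\{i_l\}$ otherwise. The $g_l$ depend only on $d$, and $\sum_jg_l(j)^2\le C$. Taking expectations given $d$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_jE_jg_l(j)/j=\OP(1),\qquad\sum_je_r(j)E_jg_l(j)=\OP(1).
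\end{equation}

\medskip\noindent\emph{Step 2: the perturbation.} For small $t\in\bR^m$, define $V_n(t)$ as $D^{-1}B(\Delta(z_n+\eta))$ after two changes: $E_j$ is replaced by $E_j(1+\sum_{l\le a}t_lg_l(j))$, and $t_{a+1},\dots,t_m$ are added to the random coordinates of $\eta$. Rescaling an exponential variable by $1+x$ gives a squared Hellinger distance $O(x^2)$. Hence $\tv(V_n(t),V_n(0))\le C|t|$.

All the estimates which follow are uniform in $|t|\le\rho_n$, where $\rho_n\to0$. Let $Y_i(t)$ be the perturbed value of $U_i^{1/\nu_h}$. By (\ref{cs}), and since $\Delta\log k\to0$, we have $\max_i|Y_i(t)/Y_i-1|=\oP(1)$. In particular the proof of (i) still applies. So, for $l>a$, the derivative $\partial_{t_l}B$ is $\Delta$ times the corresponding column of $A$, up to $\oP(\Delta)$. For $l\le a$,
\[
\partial_{t_l}B_r=-\frac1{\nu_h}\sum_j\frac{E_jg_l(j)}j\sum_{i\le j}w_i\Big[y\,\partial_y\psi_r(\lambda_h(1-y))\Big]_{y=Y_i(t)} .
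\]
As $\lambda_h=1+O(\Delta)$, the explicit form of $\psi_r$ gives $\partial_y\psi_r(\lambda_h(1-y))=\phi_r'(y)+O(\Delta)$ on $[0,1]$. The square bracket is thus $\chi_r(Y_i)+\oP(1)Y_i^r+\OP(\Delta)Y_i$, uniformly in $i$. By (\ref{Kbound}) and (\ref{cs}),
\[
\partial_{t_l}B_r=-\nu^{-1}\eps_r\Omega_{rl}+\oP(\eps_r)+\OP(\Delta\eps_1),\qquad\Omega_{rl}=\sum_jK_r(j)E_jg_l(j)=\OP(1).
\]
Given the assumptions on $\Delta$, we conclude that $\partial_tV_n(t)=\mathbf J_n+\oP(1)$, where $\mathbf J_n$ is block diagonal. Its first block is $-\nu^{-1}(\Omega_{rl})_{r,l\le a}$. Its second block is the lower right $(m-a)\times(m-a)$ corner of $A$, which is invertible by Lemma \ref{alg}(ii).

\medskip\noindent\emph{Step 3: the first block has a tight inverse.} Let $b$ be the number of $r\in\{1,\dots,a\}$ with $p_r<1/2$. If $l\le b<r$, then $\Omega_{rl}=K_r(i_l)E_{i_l}=\oP(1)$ by (\ref{prof}) and (\ref{Kbound}). It is therefore enough to show that the determinants of the two diagonal sub-blocks are bounded away from $0$ in probability.

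For the first one, column operations give
\[
\det(\Omega_{rl})_{r,l\le b}=\Big(\prod_{l\le b}\frac{E_{i_l}\,k^pw_{i_l}}{i_l}\Big)\det\big(k^{r/\nu}\chi_r(Y_{i_l})\big)_{r,l\le b}.
\]
The product is bounded away from $0$ in probability, by (\ref{kolm}). The variables $kU_1,kU_2,\dots$ are independent of $d$, and converge jointly in law to the points $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process. So the last determinant converges in law to $\det(\omega_r(0)\Gamma_{i_l}^{r/\nu})$. This is a nonzero multiple of a Vandermonde determinant at distinct points.

For $b<r,l\le a$, relations (\ref{l2}) and (\ref{prof}) and Chebyshev's inequality give
\[
\Omega_{rl}=\sum_j\bar K_r(j)\bar K_l(j)+\oP(1).
\]
For the indices with $p_r>1/2$, these sums converge to the Gram matrix in $L^2(0,1)$ of the linearly independent functions $x^{-1}\int_0^x\chi_r(u^{1/\nu})d(u^p)$. At most one index has $p_r=1/2$. Its diagonal sum is bounded away from $0$ by (\ref{prof}), and its off-diagonal sums are $O(\sum_je_r(j)e_l(j))=O((\log k)^{-1/2})$. Hence $\mathbf J_n^{-1}=\OP(1)$.\fin

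\subsection{Proof of Lemma \ref{flip}}

The construction turns one uncensored observation, of a suitable rank, into a censored one. Let $H=k^{-p}/\Delta$, so that $H\to\infty$ and $H=o(\sqrt k)$. Put
\[
L=\lfloor\sqrt H\rfloor,\qquad\bar P=(L/k)^p\prod_{j=2}^L(1-d_j/j),\qquad I=\lceil\bar P/(\pi\Delta)\rceil .
\]
Since $P_0=P_1$, (\ref{kolm}) gives $\bar P/P_0\to1$ in probability and $\log(I/H)=\OP(1)$. With probability tending to $1$, we thus have $L\le I\le k-L$, and some $j\in(I,I+L]$ has $d_j=1$. On this event choose such an index $j^*$ uniformly at random, and define $d'$ by changing $d_{j^*}$ to $0$. Otherwise let $d'=d$.

The index $I$ depends only on $d_2,\dots,d_L$. Given these variables, the window $(I,I+L]$ is exchangeable and independent of the other coordinates, both for $d$ and for $d'$. Its sum is a Binomial$(L,p)$ variable $W$ for $d$, and $(W-1)^+$ for $d'$. As $L\to\infty$, it follows that $\tv(d,d')\to0$.

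The change multiplies $P_i$ by $j^*/(j^*-1)$ for each $i<j^*$. So $P_0$ increases by $P_0/(j^*-1)=\pi\Delta(1+\oP(1))$. The weight $w_{j^*}=P_{j^*}/j^*$ is removed, the weights of smaller index increase by at most this amount in total, and the other weights do not change. Hence $\sum_iw_i\phi_r(U_i^{1/\nu})$ changes by at most
\[
C\,P_{j^*}U_{j^*}^{r/\nu}/j^*=\OP(1)\,\eps_re_r(j^*).
\]
By (\ref{prof}), $j\,e_r(j)^2\le C\sum_{j/2\le i\le j}e_r(i)^2\le C$. Since $j^*\to\infty$ in probability, the change is $\oP(\eps_r)$.\fin

\subsection{Proof of Lemma \ref{indep}}

Tightness and the Gaussian marginal follow from Lemma \ref{km}. In the KM case $J=\{1,\dots,m\}$ and nothing else is needed. Consider the L moments, with the notation of the proof of Lemma \ref{km}.

Let $l=\lfloor k/\sqrt{\log k}\rfloor$. Let $\hat S_l$ be the Kaplan--Meier curve built from $(d_j,E_j)_{j\le l}$ in the way $\hat S$ is built from $(d_j,E_j)_{j\le k}$, both curves being set to $0$ from their largest observation on. For $y\le Y_{l+1}$ we have $\hat S(1-y)=P_l\hat S_l(1-y/Y_{l+1})$. Splitting the integral which leads to (\ref{ibp}) at the stopping time $1-Y_{l+1}$ gives $\eps_rV_r=R_r+Q_r$, where
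\[
R_r=-\int_0^{1-Y_{l+1}}\Phi_r\,dN,\qquad
Q_r=P_lY_{l+1}^r\int_0^1y^{r-1}\omega_r(Y_{l+1}y)\big(y^\theta-\hat S_l(1-y)\big)dy .
\]
The variables $R_r$, $P_l$ and $Y_{l+1}$ are functions of $(d_j,E_j)_{j>l}$, so they are independent of $\hat S_l$. By (\ref{kolm}), $Y_{l+1}\to0$ in probability and $P_lY_{l+1}^r=(l/k)^{p_r}(1+\oP(1))$. We apply Lemma \ref{km}(ii) to $\hat S_l$, conditionally on $Y_{l+1}$, and write $\eps_r(l)$ for $\eps_r$ with $l$ in place of $k$.

If $r\in J$, then $Q_r=\OP((l/k)^{p_r}l^{-1/2})=\oP(k^{-1/2})$. So $V_r=\sqrt kR_r+\oP(1)$.

If $r\notin J$, then (\ref{bracket}) gives $R_r=\OP(l^{-1/2})=\oP(\eps_r)$. Furthermore $(l/k)^{p_r}\eps_r(l)\le\eps_r$, and $\sup_y|\omega_r(Y_{l+1}y)-\omega_r(0)|=\oP(1)$. So
\[
V_r=\eps_r^{-1}(l/k)^{p_r}\omega_r(0)\int_0^1y^{r-1}\big(y^\theta-\hat S_l(1-y)\big)dy+\oP(1).
\]
Up to $\oP(1)$, the two groups of coordinates are thus functions of independent sets of variables.\fin

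\begin{thebibliography}{99}

\bibitem{ABGK} P.K. Andersen, \O. Borgan, R.D. Gill and N. Keiding.
Statistical Models Based on Counting Processes. {\em Springer} (1993)

\bibitem{BGT} J. Beirlant, A. Guillou and G. Toulemonde.
Peaks-Over-Threshold modeling under random censoring.
In {\em Comm. Statist. Theory Methods} {\bf 39}, pages 1158--1179 (2010)

\bibitem{BWW} J. Beirlant, J. Worms and R. Worms.
Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behaviour.
arXiv:1804.06583 (2018)

\bibitem{BR} M. Bladt and I. Rodionov.
Censored extreme value estimation. arXiv:2312.10499 (2023)

\bibitem{BEZ} P. Borwein, T. Erd\'elyi and J. Zhang.
M\"untz systems and orthogonal M\"untz--Legendre polynomials.
In {\em Trans. Amer. Math. Soc.} {\bf 342}, pages 523--542 (1994)

\bibitem{DLS} Yu.A. Davydov, M.A. Lifshits and N.V. Smorodina.
Local Properties of Distributions of Stochastic Functionals.
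{\em American Mathematical Society} (1998)

\bibitem{EFG} J.H.J. Einmahl, A. Fils-Villetard and A. Guillou.
Statistics of extremes under random censoring.
In {\em Bernoulli} {\bf 14}, pages 207--227 (2008)

\bibitem{Gill} R.D. Gill.
Large sample behaviour of the product-limit estimator on the whole line.
In {\em Annals of Statistics} {\bf 11}, pages 49--58 (1983)

\bibitem{Hansen} L.P. Hansen.
Large sample properties of generalized method of moments estimators.
In {\em Econometrica} {\bf 50}, pages 1029--1054 (1982)

\bibitem{NGM} A. Necir, N.E. Guesmia and D. Meraghni.
Weighted and truncated tail index estimation under random censoring: a unified full-range framework.
arXiv:2605.13650 (2026)

\bibitem{WW} J. Worms and R. Worms.
Moment estimators of the extreme value index for randomly censored data in the Weibull domain of attraction.
arXiv:1506.03765 (2015)

\bibitem{Zhang} J. Zhang.
Likelihood moment estimation for the generalized Pareto distribution.
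In {\em Aust. N. Z. J. Stat.} {\bf 49}, pages 69--77 (2007)

\end{thebibliography}
\end{document}
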